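# EFFICIENT SETS AS TRANSFINITE LIMITS OF QUASI EFFICIENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the efficient set of a multiobjective problem with continuous objectives and a compact feasible set can be recovered, in the decision space, as a Hausdorff limit of quasi efficient sets. Its closure is shown not to be a Borel function of the data, even along a $C^\infty$ curve of convex problems. Hence no fixed countable scheme of limits of Borel approximations, such as the usual quasi efficient sets, recovers it for all these problems. For the Pareto order, the obstruction occurs in convex problems exactly when there are at least three variables and three objectives, and in general problems exactly when there are at least two objectives. On the other hand, a transfinite iteration of limits of quasi efficient sets always reaches the closure of the efficient set. On an analytic (Suslin) class of problems, the number of steps has a countable bound if and only if some Borel procedure succeeds. Finally, one limit suffices almost surely for each given probability distribution of problems, and for all quasianalytic Pareto problems on a cube.

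**Keywords.** Analytic set; Efficient set; Multiobjective optimization; Quasi efficient solution; Set convergence.

## 1. Introduction

Approximate and quasi efficient solutions entered multiobjective optimization with the works of Loridan [17] and White [22], among others. They have since been unified in several steps [10, 14]. The most general formulation is due to Gutiérrez [8], where the improvements that count as a domination are given by an arbitrary set-valued mapping.

A basic question about these concepts is what they converge to when the tolerance vanishes (see [8, 9, 10, 14]). The typical answer is a pair of inclusions: the lower and upper limits lie between the efficient set and the weak efficient set [8, Corollary 4.2]. These two sets may be far apart. One would therefore like a solution concept whose limit is exactly the closure of the efficient set.

In the objective space, proper efficiency provides such a concept [1, 12], and there is a well developed approximation theory (see [21] for a recent account). In the decision space, stability is known under additional assumptions or for generic data (see, for instance, [18, 19]). The decision space cannot be avoided when a further criterion is used to choose among efficient solutions, as in optimization over the efficient set [2] and semivectorial bilevel programming [4].

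The purpose of this paper is to settle the question in the decision space, for continuous objectives and compact feasible sets. Section 2 fixes the notation. In Section 3 we show that the usual quasi efficient sets, and everything obtained from them by countably many limits, depend on the data in a Borel way. In Section 4 we prove that the closure of the efficient set does not. Along one smooth curve of convex problems with three variables and three objectives, no Borel procedure has a smaller worst-case error than the one that ignores the data.

In Section 5 we recover the closure of the efficient set by iterating the limit of quasi efficient sets transfinitely. Every problem needs only countably many steps, but no countable bound serves all smooth convex problems. The iteration is also universal: on any analytic class of problems where some Borel procedure succeeds, it succeeds in a fixed countable number of steps. We then determine the dimensions in which the obstruction occurs. Section 6 gives two situations where one limit is enough and identifies quasianalyticity as the smoothness threshold.

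Our tools from descriptive set theory are classical. The coding by compact sets of rationals goes back to Hurewicz [15]. The pairing of a transfinite construction with a proof that it cannot be avoided is modelled on the work of Dougherty and Kechris [5] on the Denjoy integral. Measuring a problem by the number of nested limits it requires is the idea behind Hansen's solvability complexity index [11]. We are not aware of earlier results of this kind for efficient sets.

## 2. Preliminaries

The space $\mathbb R^n$ carries the maximum norm and $\mathbb R^p$ the Euclidean norm. A *rational box* is a product of bounded open intervals with rational endpoints. The ordering cone $D\subset\mathbb R^p$ is closed, convex, pointed and solid, and $D^+$ is its positive polar cone.

Let $\mathscr K$ be the space of compact subsets of $\mathbb R^n$ with the Hausdorff distance $d_H$, the empty set being at infinite distance from the others. We also apply $d_H$ to bounded sets, so that $d_H(M,\operatorname{cl}M)=0$. The Painlevé–Kuratowski limits of sets are denoted by $\liminf$ and $\limsup$. A mapping $\Phi$ into $\mathscr K$ is Borel if and only if $\{\Phi\cap U\ne\emptyset\}$ is Borel for every rational box $U$. The same holds with $\operatorname{cl}U$ in place of $U$.

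A *problem* is a pair $P=(f,S)$, where $f:\mathbb R^n\to\mathbb R^p$ is continuous and $S\in\mathscr K$ is nonempty. With locally uniform convergence of $f$ and Hausdorff convergence of $S$, the problems form a Polish space $\mathscr X$. A problem is *convex* if $S$ is convex and $f$ is $D$-convex on $S$.

A point $u\in S$ *dominates* $x\in S$ if $f(x)-f(u)\in D\setminus\{0\}$. The undominated points form the efficient set $\mathrm E(P)$.

**Definition 2.1** ([8, Definition 3.1]). The quasi efficient set of $P$ with respect to $C:\mathbb R^n\times\mathbb R^n\rightrightarrows\mathbb R^p$ is
$$\mathrm{QE}(P,C):=\{x\in S: f(x)-f(u)\notin C(u,x),\ \forall u\in S\setminus\{x\}\}.$$
A subset of $\mathbb R^p$ is identified with the corresponding constant mapping.

Fix $\lambda\in\operatorname{int}D^+$, with $\lambda=(1,\dots,1)$ if $D=\mathbb R^p_+$. Put $G:=\{y\in D:\langle\lambda,y\rangle\ge1\}$ and
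$$\gamma_P(x):=\max\{\langle\lambda,f(x)-f(u)\rangle: u\in S,\ f(x)-f(u)\in D\},\qquad x\in S.$$
Every maximizer $u$ is efficient, and
$$\mathrm E(P)=\{\gamma_P=0\},\qquad \mathrm{QE}(P,G/k)=\{\gamma_P<1/k\}.$$
By compactness, the set $\{(P,x):x\in S,\ \gamma_P(x)\ge c\}$ is closed for every $c$. Thus $\gamma_P$ is upper semicontinuous, $\{(P,x):x\in\mathrm E(P)\}$ is Borel, and
$$\mathscr O(U,k):=\{P: U\cap S\neq\emptyset,\ \gamma_P<1/k\text{ on }S\cap\operatorname{cl}U\}\tag{2.1}$$
is open for each rational box $U$ and each $k\geq1$.

A subset of a Polish space is *analytic* if it is a continuous image of a Borel subset of a Polish space. We use the following facts from [16].

- **(F1)** There is an analytic subset of $[0,1]$ that is not Borel. Each analytic subset of $[0,1]$ is the projection of a closed subset of $[0,1]\times\mathbb N^{\mathbb N}$ (Section 14.A).
- **(F2)** A nonempty zero-dimensional Polish space whose compact subsets have empty interior is homeomorphic to $\mathbb N^{\mathbb N}$ (Theorem 7.7).
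- **(F3)** If an analytic relation $\prec$ on a Polish space has no infinite descending chain, then its rank function $\rho(a)=\sup\{\rho(b)+1:b\prec a\}$ is bounded by a countable ordinal (Theorem 31.1).
- **(F4)** A Borel subset of a product of two Polish spaces admits a selection on its projection that is measurable for the completion of every Borel probability measure (Theorems 18.1 and 21.10).

**Lemma 2.1.** *Let $T$ be $[0,1]$, a topological circle or the Cantor set, and let $Q\subset T$ be countable and dense. For each analytic set $A\subset[0,1]$ there is a compact set $Z\subset[0,1]\times T$ whose sections $Z_w:=\{y:(w,y)\in Z\}$ satisfy*
$$w\in A\iff Z_w\not\subset Q.$$

*Proof.* By (F2), $T\setminus Q$ is homeomorphic to $\mathbb N^{\mathbb N}$. By (F1), $A$ is the projection of a relatively closed subset $Z_0$ of $[0,1]\times(T\setminus Q)$. Let $Z$ be its closure in $[0,1]\times T$. All points of $Z\setminus Z_0$ have their second coordinate in $Q$, and the equivalence follows. □

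## 3. Borel approximation rules

**Definition 3.1.** A *Borel rule* on a class $\mathscr P\subset\mathscr X$ is a mapping $\Phi:\mathscr P\to\mathscr K$ that is measurable for the relative Borel sets of $\mathscr P$.

No computability or continuity is required. The output of a procedure that evaluates $f$ finitely many times and processes the values by Borel operations is a Borel rule. So are the usual quasi efficient sets and their limits.

**Proposition 3.1.** *The following statements hold.*

*(i) If $C$ has open graph, then $P\mapsto\mathrm{QE}(P,C)$ is a Borel rule on $\mathscr X$.*

*(ii) Suppose that $C$ has closed graph, $C(v,u)+C(u,x)\subset C(v,x)$ for all $v,u,x$, and $0\notin C(u,x)+C(x,u)$ for $u\ne x$. Then $P\mapsto\operatorname{cl}\mathrm{QE}(P,C)$ is a Borel rule on $\mathscr X$.*

*(iii) If $\Phi_m$ are Borel rules with $\Phi_m(f,S)\subset S$, then $\liminf_m\Phi_m$ and $\limsup_m\Phi_m$ are Borel rules.*

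*Proof.* (i) Let $P_k=(f_k,S_k)\to P$ and $\mathrm{QE}(P_k,C)\ni x_k\to x$. Suppose that $f(x)-f(u)\in C(u,x)$ for some $u\in S\setminus\{x\}$, and take $S_k\ni u_k\to u$. Eventually $u_k\neq x_k$ and $f_k(x_k)-f_k(u_k)\in C(u_k,x_k)$, which is impossible. Hence $x\in\mathrm{QE}(P,C)$. It follows that $\mathrm{QE}(P,C)$ is compact and that $\{P:\mathrm{QE}(P,C)\cap\operatorname{cl}U\ne\emptyset\}$ is closed.

(ii) For $u,x\in S$, write $u\preceq x$ if $u=x$ or $f(x)-f(u)\in C(u,x)$. This is a partial order, jointly closed in $(P,u,x)$, and its minimal elements form $\mathrm{QE}(P,C)$. By compactness and Zorn's lemma, each set $L_P(x):=\{u:u\preceq x\}$ contains a minimal element. Hence $\mathrm{QE}(P,C)$ meets an open set $U$ if and only if $L_P(x)\subset U$ for some $x\in S$.

This condition is open in $P$. Indeed, let $P_k\to P$ and $S_k\ni x_k\to x$. Any cluster point of points in $L_{P_k}(x_k)\setminus U$ belongs to $L_P(x)\setminus U$.

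(iii) The function $g(P,x):=\liminf_m\min\{1,\operatorname{dist}(x,\Phi_m(P))\}$ is Borel in $P$ and $1$-Lipschitz in $x$. Its zero set is $\limsup_m\Phi_m(P)$. This set meets $\operatorname{cl}U$ exactly when the infimum of $g(P,\cdot)$ over the rational points of $U$ is zero, which is a Borel condition. For the lower limit, replace $\liminf$ by $\limsup$ in the definition of $g$. □

**Remark 3.1.** Let $H\subset D\setminus\{0\}$ be nonempty, compact and convex, and let $\delta,\varepsilon\ge0$ with $\delta+\varepsilon>0$. Part (ii) applies to
$$C(u,x)=(\delta+\varepsilon\|u-x\|)H+D.$$
Part (i) applies when $D$ is replaced here by its interior or by the interior of a dilating cone. By part (iii), every family of rules obtained from these by repeatedly taking limits of sequences consists of Borel rules. The set $D\setminus\{0\}$, which defines efficiency itself, satisfies neither (i) nor (ii) when $p\geq2$.

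## 4. Nonapproximability of the efficient set

The next theorem shows that the position of the efficient set can encode any analytic set.

**Theorem 4.1.** *Let $A\subset[0,1]$ be analytic. In each of the three settings below there is a Borel mapping $w\mapsto P_w=(f_w,S_w)$ from $[0,1]$ to $\mathscr X$ such that*
$$\begin{aligned}w\in A&\ \Longrightarrow\ \mathrm E(P_w)\cap\{x_1\ge1-\eta\}\ne\emptyset,\\ w\notin A&\ \Longrightarrow\ \mathrm E(P_w)\subset\{x_1\le\eta\}.\end{aligned}\tag{4.1}$$

*(i) $n\ge3$, $p\ge3$, $D=\mathbb R^p_+$ and $\eta=0$. Here $S_w=[0,1]^n$, every $P_w$ is convex, and $(w,x)\mapsto f_w(x)$ is $C^\infty$.*

*(ii) $n\ge1$, $p\ge2$, and $D$ and $\eta\in(0,1/2)$ are arbitrary. Here $S_w=[0,1]^n$ and $(w,x)\mapsto f_w(x)$ is $C^\infty$.*

*(iii) $n\ge4$, $p\ge3$, $D$ is arbitrary and $\eta=0$. Here $f_w$ is a fixed linear mapping and every $S_w$ is convex.*

*Proof.* (i) By adding unused variables and zero objectives, we may assume $n=p=3$. Write $x=(t,y,v)$. Enumerate $Q=\mathbb Q\cap[0,1]$ without repetition as $q_1,q_2,\dots$, and take $Z\subset[0,1]^2$ from Lemma 2.1.

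*Construction.* Let $b\ge0$ be a nonzero $C^\infty$ function on $\mathbb R$ whose support is compact and has minimum $0$. Let $\vartheta$ be its second primitive vanishing on $(-\infty,0]$. Then $\vartheta$ is convex, and it is strictly increasing on $[0,\infty)$. By Lindelöf's theorem there are affine reparametrizations $\varphi_i,\psi_i$ of $b$ such that
$$\mathbb R^2\setminus Z=\bigcup_{i\geq1}\{(w,y):\varphi_i(w)\psi_i(y)\ne0\}.$$
Put $\pi_k(y):=\prod_{j<k}(y-q_j)$ and
$$\chi_w(t,y,v):=\sum_{k\ge1}\varepsilon_k\Big[\pi_k(y)\,\vartheta\Big(v-\frac{1-t}{k}\Big)\Big]^2+\sum_{i\ge1}\varepsilon_i'\big[\varphi_i(w)\psi_i(y)\vartheta(t)\big]^2.\tag{4.2}$$
The positive coefficients are taken so small that both series converge in $C^\infty(\mathbb R^4)$. Define
$$f_w(t,y,v):=\big(y^2+\chi_w,\ (1-y)^2+\chi_w,\ -v\big).$$

*Convexity.* For fixed $w$, each squared bracket has the form $[\psi(y)\vartheta(\ell)]^2$, with $\ell$ affine in $(t,v)$. Along a line on which $y$ and $\ell$ have velocities $a$ and $c$, its second derivative is
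$$2X^2+8XY+2Y^2+2\psi\psi''\vartheta^2a^2+2\psi^2\vartheta\vartheta''c^2,$$
where $X=\psi'\vartheta a$ and $Y=\psi\vartheta'c$. The last term is nonnegative and $2X^2+8XY+2Y^2\ge-6X^2$. Thus the second derivative is at least $-\kappa a^2$ for $(w,x)\in[0,1]^4$, with $\kappa$ depending only on the bracket. After decreasing the coefficients, the second derivative of $\chi_w$ is at least $-2a^2$. All three objectives are then convex on the cube.

*Domination.* Put $\tau(q_j):=1/j$, and $\tau(y):=0$ for irrational $y$. Since $\pi_k(q_j)\ne0$ exactly when $k\le j$, on the cube we have
$$\chi_w(t,y,v)=0\iff v\le\tau(y)(1-t)\ \text{ and }\ (t=0\text{ or }y\in Z_w).\tag{4.3}$$
Let $y\in Z_w$ and $z(y):=(1,y,0)$, so that $\chi_w(z(y))=0$. Suppose that $u=(t,y',v)$ is feasible and $f_w(u)\le f_w(z(y))$. The first two objectives force $y'=y$ and $\chi_w(u)=0$. Hence
$$f_w(z(y))-f_w(u)=(0,0,v),\qquad 0\le v\le\tau(y)\|u-z(y)\|.\tag{4.4}$$
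If $w\in A$, then $Z_w$ contains an irrational $y$, and $z(y)$ is efficient by (4.4).

Now let $Z_w\subset Q$ and let $x=(t,y,v)$ be feasible with $t>0$. Each term of (4.2) is nondecreasing in $t$, and strictly increasing where it is positive. So, if $\chi_w(x)>0$, the point $(0,y,v)$ dominates $x$. If $\chi_w(x)=0$, then (4.3) gives $y=q_j$ for some $j$ and $v<1/j$. In this case $(0,y,1/j)$ is also a zero of $\chi_w$, and it dominates $x$. This proves (4.1).

(ii) A two-dimensional subspace through an interior point of $D$ cuts $D$ in a cone linearly isomorphic to $\mathbb R^2_+$. Taking objectives with values in that subspace and depending only on $x_1$, we may assume $n=1$ and $D=\mathbb R^2_+$.

Let $T\subset[0,1]$ be the Cantor set, with bounded gaps $(l_j,r_j)$ and their midpoints $c_j$. Apply Lemma 2.1 with $Q=\{r_j:j\geq1\}$. Choose a nondecreasing $g\in C^\infty(\mathbb R)$ with $\{g'>0\}=\bigcup_j(l_j,c_j)$. Then $g(c_j)=g(r_j)$ and $g$ is constant on $[1,\infty)$. Moreover,
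$$g(s)<g(y)\qquad\text{if }y\in T\setminus Q\text{ and }0\le s<y,\tag{4.5}$$
because $(s,y)$ contains a whole gap.

The function $s(x):=x(1-x)/(\eta(1-\eta))$ maps each of $[0,\eta]$ and $[1-\eta,1]$ bijectively onto $[0,1]$. Choose a nonnegative $\chi\in C^\infty(\mathbb R^2)$ whose zero set is
$$\big([0,1]\times[0,\eta]\big)\cup\{(w,x):x\in[1-\eta,1],\ (w,s(x))\in Z\},$$
and put
$$f_w(x):=\big(s(x),-g(s(x))\big)+\chi(w,x)(1,1).$$

If $w\in A$, take $x\in[1-\eta,1]$ with $s(x)\in Z_w\setminus Q$. For $u\in[0,1]$, the inequality $f_w(u)\le f_w(x)$ implies $s(u)=s(x)$ by (4.5), and then $f_w(u)=f_w(x)$. So $x$ is efficient.

Let $w\notin A$ and $x\in(\eta,1]$. If $\chi(w,x)>0$, then $x$ is dominated by the point $u\in[0,\eta]$ with $s(u)=\min\{s(x),1\}$. Otherwise $s(x)=r_j$ for some $j$, and $x$ is dominated by the point $u\in[0,\eta]$ with $s(u)=c_j$.

(iii) By passing to a three-dimensional section of $D$ and setting additional variables equal to zero, we may assume $p=3$ and $n=4$. The set $T$ of unit vectors in $\operatorname{bd}D^+$ is a topological circle.

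Take $a\in\operatorname{int}D^+$ and a nearest point $q\in\operatorname{bd}D^+$, and write $a-q=rd$ with $r>0$ and $\|d\|=1$. A hyperplane supporting $D^+$ at $q$ also supports the ball of center $a$ and radius $r$. Hence $d\in D$ and $\langle q,d\rangle=0$. For $\xi\in\operatorname{bd}D^+$, the inequality $\|\xi-a\|\ge r$ gives $\langle\xi,d\rangle\le\|\xi-q\|^2/(2r)$.

The points $q$ obtained in this way are dense in $\operatorname{bd}D^+$, and their set is invariant under positive scaling. Therefore there are a dense set $Q=\{q_j:j\geq1\}\subset T$ and vectors $d_j\in D\setminus\{0\}$ with $d_j\to0$ and
$$\langle\xi,d_j\rangle\le\tfrac14\|\xi-q_j\|^2,\qquad\forall\xi\in T.$$
Let $Y$ be the convex hull of the closed unit ball and the points $-q_j-d_j$. It is compact. With $Z$ from Lemma 2.1, define
$$S_w:=\operatorname{conv}\big((\{0\}\times Y)\cup(\{1\}\times(-Z_w))\big),\qquad f(t,y):=y.$$
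Then $f(S_w)=Y$. By Carathéodory's theorem, $w\mapsto S_w$ has compact graph, so it is Borel.

If $\xi\in Z_w\setminus Q$, then
$$\langle\xi,-q_j-d_j\rangle\ge-1+\tfrac14\|\xi-q_j\|^2>-1,\qquad\forall j.$$
Thus $-\xi$ is the only minimizer of $\langle\xi,\cdot\rangle$ on $Y$. Since $\xi\in D^+$, the point $(1,-\xi)$ is efficient.

Conversely, let $(t,y)$ be efficient with $t>0$. Write $y=ty_1+(1-t)y_0$, with $y_1\in-\operatorname{conv}Z_w$ and $y_0\in Y$. Then $y_1$ is minimal in $Y$, so it does not lie in the open unit ball. Hence $-y_1\in Z_w$. Since no $-q_j$ is minimal in $Y$, we obtain $Z_w\not\subset Q$, that is, $w\in A$. □

**Theorem 4.2.** *Let $(P_w)$ be any of the families of Theorem 4.1, for an analytic set $A$ that is not Borel.*

*(i) For every sequence $(\Phi_m)$ of Borel rules on this family, there is $w$ such that*
$$d_H\big(\Phi_m(P_w),\mathrm E(P_w)\big)\ge\tfrac12-\eta\tag{4.6}$$
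*for infinitely many $m$. In particular, $\operatorname{cl}\mathrm E$ is not a Borel rule on the family.*

*(ii) If the $\Phi_m$ depend on a random seed and are jointly measurable, there is $w$ such that (4.6) has probability at least $1/2$ for infinitely many $m$.*

*Proof.* It suffices to prove (ii). Let $h_m(w)$ be the probability that $\Phi_m(P_w)$ meets $\{x_1>1/2\}$. By Fubini's theorem, $h_m$ is Borel. Suppose the assertion fails. By (4.1), eventually $h_m(w)>1/2$ if $w\in A$, and eventually $h_m(w)<1/2$ if $w\notin A$. Thus $A=\bigcup_k\bigcap_{m\ge k}\{h_m>1/2\}$ is Borel, a contradiction. □

**Remark 4.1.** (i) The rule that always returns the center of the cube has error at most $1/2$. In the smooth convex setting, no Borel rule has a smaller worst-case error. By Proposition 3.1(iii), this remains true after any fixed countable scheme of nested limits.

(ii) It has been known since [1] that the efficient set of a convex problem need not be closed. This alone is no obstacle to approximation, since $d_H$ does not distinguish a set from its closure. Theorem 4.2 concerns the closure itself.

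Theorem 4.1(i) has the following immediate consequence for optimization over the efficient set.

**Corollary 4.1.** *For every analytic $A\subset[0,1]$ there is a $C^\infty$ family of convex Pareto problems on $[0,1]^3$, with three objectives, such that*
$$w\mapsto\max\{x_1:x\in\mathrm E(P_w)\}$$
*is the characteristic function of $A$. In particular, this value function need not be Borel.*

Hence no penalty or regularization method with Borel optimal values converges to the correct value on all such problems.

## 5. Transfinite limits of quasi efficient sets

We now show that the efficient set can be recovered if the number of limits is allowed to depend on the problem.

**Definition 5.1.** A sequence $C_m:\mathbb R^n\times\mathbb R^n\rightrightarrows\mathbb R^p$ is a *tolerance sequence* if, for every compact $S$, the following conditions hold uniformly over $u\ne x$ in $S$.

**(T1)** $C_m(u,x)\subset D\setminus\{0\}$ for all $m$. For each $k$, one has $G/k\subset C_m(u,x)$ for all large $m$.

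**(T2)** For each $m$ there is $c_m>0$ such that $\|y\|\ge c_m\|u-x\|$ for all $y\in C_m(u,x)$.

Examples are $C_m=G/m$ and $C_m(u,x)=\|u-x\|G/m$. No convexity, closedness or measurability is assumed. Given a tolerance sequence, define
$$W_0(P):=S,\qquad W_{\alpha+1}(P):=\limsup_{m\to\infty}\big(W_\alpha(P)\cap\mathrm{QE}(P,C_m)\big),$$
and $W_\alpha(P):=\bigcap_{\beta<\alpha}W_\beta(P)$ at limit ordinals. Each step repeats the usual passage to the limit, using only the candidates that survived the preceding steps.

Write $V_\alpha$ for the sets produced by $C_m=G/m$, so that
$$V_{\alpha+1}(P)=\bigcap_k\operatorname{cl}\big(V_\alpha(P)\cap\{\gamma_P<1/k\}\big).\tag{5.1}$$
By (T1) and induction, every tolerance sequence satisfies
$$\operatorname{cl}\mathrm E(P)\subset W_\alpha(P)\subset V_\alpha(P).\tag{5.2}$$

**Theorem 5.1.** *For an analytic class $\mathscr P\subset\mathscr X$, the following statements are equivalent.*

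*(a) $\operatorname{cl}\mathrm E$ is a Borel rule on $\mathscr P$.*

*(b) There is a countable ordinal $\alpha$ such that $V_\alpha=\operatorname{cl}\mathrm E$ on $\mathscr P$.*

*(c) There is a countable ordinal $\alpha$ such that $W_\alpha=\operatorname{cl}\mathrm E$ on $\mathscr P$ for every tolerance sequence.*

*Proof.* Statements (b) and (c) are equivalent by (5.2).

(b)⇒(a). We show by induction that $V_\alpha$ is a Borel rule for every countable $\alpha$. This is clear for $\alpha=0$. By upper semicontinuity of $\gamma_P$, the set $\operatorname{cl}(V_\alpha(P)\cap\{\gamma_P<1/k\})$ meets a rational box $U$ exactly when some rational box $U'\subset U$ satisfies
$$P\in\mathscr O(U',k),\qquad V_\alpha(P)\cap U'\ne\emptyset.$$
If $V_\alpha$ is Borel, this is a Borel condition. Decreasing countable intersections of compact sets are upper limits, so Proposition 3.1(iii) handles both (5.1) and the limit steps.

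(a)⇒(b). For each rational box $U$, the class
$$\mathscr P_U:=\{P\in\mathscr P:\mathrm E(P)\cap U=\emptyset\}$$
is relatively Borel in $\mathscr P$, and hence analytic. Consider triples $(P,U,k)$ consisting of a problem, a rational box and a positive integer, with the last two factors discrete. Declare $(P',U',k')\prec(P,U,k)$ if
$$P'=P\in\mathscr P_U\cap\mathscr O(U',k'),\qquad k'=k+1,\qquad\operatorname{cl}U'\subset U.$$
This relation is analytic.

An infinite descending chain starting at $(P,U,k)$ would give nested nonempty compact sets $S\cap\operatorname{cl}U_i\subset U$ on which $\gamma_P<1/(k+i)$. A common point would be efficient, contrary to $P\in\mathscr P_U$. By (F3), there is a countable $\alpha$ that strictly exceeds all values of the rank function $\rho$.

We claim that, for all $U$ and $k$,
$$P\in\mathscr P_U,\quad U\cap V_\beta(P)\ne\emptyset\quad\Longrightarrow\quad\rho(P,U,k)\ge\beta.\tag{5.3}$$
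We argue by induction on $\beta$. The initial and limit steps are immediate. Suppose that $P\in\mathscr P_U$ and $U$ meets $V_{\beta+1}(P)$. By (5.1), there is $x\in U\cap V_\beta(P)$ with $\gamma_P(x)<1/(k+1)$. A small enough rational box $U'\ni x$ satisfies $(P,U',k+1)\prec(P,U,k)$. Since $P\in\mathscr P_{U'}$, the induction hypothesis gives $\rho(P,U',k+1)\ge\beta$. Thus $\rho(P,U,k)\geq\beta+1$, proving (5.3).

Consequently, for $P\in\mathscr P$, the set $V_\alpha(P)$ misses every rational box that misses $\mathrm E(P)$. Together with (5.2), this proves (b). □

**Theorem 5.2.** *The following statements hold.*

*(i) For every problem $P$ there is a countable ordinal $\alpha$ such that $W_\alpha(P)=\operatorname{cl}\mathrm E(P)$ for every tolerance sequence.*

*(ii) Let $n,p\ge3$ and $D=\mathbb R^p_+$. For every countable ordinal $\alpha$ there is a convex $C^\infty$ problem $P$ on $[0,1]^n$ such that $d_H(W_\alpha(P),\mathrm E(P))=1$ for every tolerance sequence.*

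*Proof.* Part (i) is Theorem 5.1 for $\mathscr P=\{P\}$.

(ii) Every countable metrizable space embeds in the rationals. Embedding the compact ordinal space $\omega^\alpha+1$, we obtain a compact $K\subset\mathbb Q\cap[0,1]$ whose Cantor–Bendixson derivative $K^{(\alpha)}$ is nonempty.

Carry out the construction of Theorem 4.1(i) with $Z=[0,1]\times K$, and let $P=P_0$. Then $\mathrm E(P)\subset\{x_1=0\}$. Put $z(y):=(1,y,0,\dots,0)$. By (4.4), (T1) and (T2),
$$z(q_j)\in\mathrm{QE}(P,C_m)\qquad\text{if }q_j\in K\text{ and }1/j<c_m.\tag{5.4}$$

We show that $z(K^{(\beta)})\subset W_\beta(P)$ for all $\beta$. Only the successor step needs proof. Let $y\in K^{(\beta+1)}$. Every neighborhood of $y$ contains infinitely many points of $K^{(\beta)}$. Hence, for each $m$, there is $q_{j_m}\in K^{(\beta)}$ with $|q_{j_m}-y|<1/m$ and $1/j_m<c_m$. By (5.4) and the induction hypothesis,
$$z(q_{j_m})\in W_\beta(P)\cap\mathrm{QE}(P,C_m).$$
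Thus $z(y)\in W_{\beta+1}(P)$. It follows that $W_\alpha(P)$ meets $\{x_1=1\}$. □

**Remark 5.1.** For the two examples following Definition 5.1, [8, Proposition 4.1] gives $\bigcap_m\mathrm{QE}(P,C_m)=\mathrm E(P)$. The sets in this intersection need not be closed. The case $\alpha=1$ above shows that, in a smooth convex problem, all of them can remain at distance one from their intersection.

For convex problems in the remaining dimensions, two limits are always enough.

**Theorem 5.3.** *Let $P$ be convex and $D=\mathbb R^p_+$. For every tolerance sequence:*

*(i) if $p\le2$, then $W_1(P)=\mathrm E(P)$;*

*(ii) if $n\le2$, then $W_2(P)=\operatorname{cl}\mathrm E(P)$.*

*Proof.* By (5.2), it suffices to consider $V_\alpha$. We omit $P$ from the notation.

(i) For $p=1$, the function $\gamma$ is continuous, so $V_1=\mathrm E$. Let $p=2$ and let $v$ dominate $x$, say with $f_1(v)<f_1(x)$. If $v$ minimizes $f_2$ on $S$, then $\gamma$ is bounded away from zero near $x$. Otherwise, moving $v$ slightly towards a minimizer of $f_2$ gives a point strictly better than $x$ in both objectives, with the same conclusion. Thus $x\notin V_1$.

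(ii) We may assume $n=2$. For $I\subset\{1,\dots,p\}$, consider the compact convex set
$$M_I:=\{x\in S:f_i(x)=\min\nolimits_Sf_i,\ \forall i\in I\}.$$
We claim that each $x\in V_1\setminus\operatorname{cl}\mathrm E$ lies on a segment of length at least $\operatorname{dist}(x,\mathrm E)$, contained in some $\operatorname{bd}M_I$, on which $f$ is constant.

Take $x_k\to x$ with $\gamma(x_k)\to0$, and efficient points $u_k$ with $f(u_k)\le f(x_k)$. We may assume $u_k\to u$, so that $\|u-x\|\ge\operatorname{dist}(x,\mathrm E)>0$. Every $z\in[x_k,u_k]$ satisfies $f(z)\le f(x_k)$ by convexity. Therefore
$$\|f(z)-f(x_k)\|\le\gamma(x_k),\qquad\gamma(z)\le\gamma(x_k).\tag{5.5}$$
In particular, $f$ is constant on $[x,u]$. Let $\ell$ be the line through $x$ and $u$. A convex function of one variable that is constant on an interval attains its minimum there, so
$$f_i(x)=\min\nolimits_{S\cap\ell}f_i,\qquad i=1,\dots,p.\tag{5.6}$$

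The convex set $L:=\{z\in S:f(z)\le f(x)\}$ contains $[x,u]$ and a point that dominates $x$. By (5.6), that point is not on $\ell$. Hence $L$ has an interior point $v$.

Let $I$ be the set of indices $i$ for which $f_i$ is constant on $L$. It is a proper subset of $\{1,\dots,p\}$. For $i\in I$, the point $v$ is a local, and hence global, minimizer of $f_i$ on $S$. So $L\subset M_I$. For $i\notin I$ we have $f_i(v)<f_i(x)$, since a nonconstant convex function cannot attain its maximum at an interior point.

Let $\bar z$ be the midpoint of $[x,u]$. Comparison with $v$ shows that $\gamma$ is bounded away from zero on the points of $M_I$ near $\bar z$. By (5.5), the midpoints of $[x_k,u_k]$ eventually lie outside $M_I$. Thus $\bar z\in\operatorname{bd}M_I$, and convexity gives $[x,u]\subset\operatorname{bd}M_I$. The claim is proved.

Fix $r>0$. There are finitely many sets $M_I$, each of finite perimeter, so their boundary segments of length at least $r$ lie on finitely many lines. By the claim and (5.6), $f$ takes finitely many values on
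$$\{x\in V_1:\operatorname{dist}(x,\mathrm E)\ge r\}.$$
Since $\gamma(x)$ depends only on $f(x)$ and is positive outside $\mathrm E$, it is bounded away from zero on this set. By (5.1), every point of $V_2$ is within distance $r$ of $\mathrm E$. As $r$ is arbitrary, $V_2=\operatorname{cl}\mathrm E$. □

Part (i) is a variant of the known closedness of efficient sets in convex bicriteria problems (see [3]). Combining the results gives the complete list of dimensions.

**Corollary 5.1.** *Let $D=\mathbb R^p_+$. The mapping $\operatorname{cl}\mathrm E$ is a Borel rule on the class of all problems if and only if $p=1$. It is a Borel rule on the class of convex problems if and only if $\min\{n,p\}\le2$.*

*Proof.* Necessity follows from Theorem 4.2. For sufficiency, recall from the proof of Theorem 5.1 that $V_1$ and $V_2$ are Borel rules, and apply Theorem 5.3. The argument for $p=1$ does not use convexity. □

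## 6. Recovery by a single limit

Call $\omega:\mathbb R_+\to\mathbb R_+$ a *modulus* if it is continuous, nondecreasing and vanishes exactly at $0$. The open set
$$G_\omega:=\{y\in\mathbb R^p:\operatorname{dist}(y,D)<\omega(\|y\|)\}$$
contains $D\setminus\{0\}$ and excludes $0$. Linear moduli correspond to Henig-type dilations [12], and powers to higher-order proper efficiency [7].

The sets $\mathrm{QE}(P,G_{\omega/m})$ are compact, increase with $m$, and are contained in $\mathrm E(P)$. Hence
$$d_H\big(\mathrm{QE}(P,G_{\omega/m}),\mathrm E(P)\big)\to0\tag{6.1}$$
if and only if their union is dense in $\mathrm E(P)$. By Theorem 4.2, no modulus achieves this for all problems when $p\geq2$. Nevertheless, no probability distribution of problems defeats every modulus.

**Theorem 6.1.** *For every Borel probability measure $\mu$ on $\mathscr X$ there is a modulus $\omega$ such that (6.1) holds for $\mu$-almost every $P$.*

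*Proof.* Enumerate the rational boxes as $U_1,U_2,\dots$. By (F4), there are $\mu$-measurable selections $x_i(P)\in\mathrm E(P)\cap U_i$, defined whenever this intersection is nonempty. For $x\in S$, put
$$r_k(P,x):=\inf\{\operatorname{dist}(f(x)-f(u),D):u\in S,\ \|f(x)-f(u)\|\ge1/k\},$$
with $\inf\emptyset=+\infty$. By compactness, $r_k$ is lower semicontinuous, and it is positive when $x\in\mathrm E(P)$. We can therefore choose positive numbers $\delta_k\downarrow0$ with
$$\mu\{P:r_k(P,x_i(P))<\delta_k\text{ for some }i\le k\}\le2^{-k}.$$
Let $\omega$ be the piecewise linear modulus with $\omega(1/k)=\delta_{k+1}$ that is constant on $[1,\infty)$. If $t>0$ and $k$ is the least positive integer with $1/k\le t$, then $\omega(t)\le\delta_k$.

By the Borel–Cantelli lemma, for almost every $P$ and each defined $x_i(P)$, we have $r_k(P,x_i(P))\ge\delta_k$ for all large $k$. The finitely many remaining values are positive. Hence there is $m$ with $r_k(P,x_i(P))\ge\delta_k/m$ for all $k$. It follows that every vector $y=f(x_i(P))-f(u)$, $u\in S$, satisfies
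$$\operatorname{dist}(y,D)\ge\omega(\|y\|)/m.$$
Thus $x_i(P)\in\mathrm{QE}(P,G_{\omega/m})$. The points $x_i(P)$ are dense in $\mathrm E(P)$, and (6.1) follows. □

We finish by locating the smoothness at which the obstruction disappears. Let $1\le M_0\le M_1\le\cdots$ be a sequence such that $(M_k/k!)$ is logarithmically convex. Let $\mathscr P_M$ be the Denjoy–Carleman class of problems $(f,[0,1]^n)$ for which $f$ is $C^\infty$ on a neighborhood of the cube and satisfies there
$$\|\partial^\nu f\|\le R^{|\nu|+1}M_{|\nu|}$$
for some $R>0$ and all multi-indices $\nu$. The class is *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$. The choice $M_k=k!$ gives the real analytic problems. The Gevrey classes $M_k=(k!)^s$, $s>1$, are not quasianalytic.

**Theorem 6.2.** *Let $D=\mathbb R^p_+$.*

*(i) If $\mathscr P_M$ is quasianalytic, then (6.1) holds for every $P\in\mathscr P_M$ with $\omega(t)=e^{-1/t}$.*

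*(ii) If $\mathscr P_M$ is not quasianalytic and $n,p\ge3$, then the family in Theorem 4.1(i) can be chosen in $\mathscr P_M$. Thus $\operatorname{cl}\mathrm E$ is not a Borel rule even on the convex problems of $\mathscr P_M$.*

*Proof.* (i) By Rolin, Speissegger and Wilkie [20], the restriction of $f$ to the cube is definable in a polynomially bounded o-minimal structure. Such structures satisfy the Łojasiewicz inequality [6, 4.14]: if $g$ and $h$ are continuous and definable on a compact set, and $h$ vanishes wherever $g$ does, then $|h|^N\le c|g|$ for some $N\in\mathbb N$ and $c>0$.

For $x\in\mathrm E(P)$, apply this to
$$g(u)=\operatorname{dist}(f(x)-f(u),D),\qquad h(u)=\|f(x)-f(u)\|.$$
Since $\omega(t)\le N!\,t^N$, we obtain $x\in\mathrm{QE}(P,G_{\omega/m})$ for $m\ge cN!$. This proves (6.1).

(ii) The sequence $(M_{k-1}/M_k)$ is nonincreasing and summable. Hence there is a positive, nonincreasing and summable sequence $(a_k)$ with $a_kM_k/M_{k-1}\to\infty$. By [13, Theorem 1.3.5], there is a nonzero, nonnegative, compactly supported $b\in C^\infty(\mathbb R)$ with $|b^{(k)}|\le2^k/(a_0\cdots a_k)$. Thus $g=b$ satisfies
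$$\sup_\nu\ \sup_{x\in K}\frac{|\partial^\nu g(x)|}{h^{|\nu|}M_{|\nu|}}<\infty\qquad\text{for every compact }K\text{ and every }h>0.\tag{6.2}$$
Property (6.2) holds for polynomials. It is preserved by affine substitutions and by primitives in one variable. It is also preserved by products, by the Leibniz rule and the inequality $M_iM_j\le M_0M_{i+j}$.

Use a translate of $b$ in the proof of Theorem 4.1(i). Every term in (4.2) then satisfies (6.2). Decrease the positive coefficients further, so that both series converge absolutely in the norm (6.2) with $h=1$ and $K=[-1,2]^4$. This preserves convexity and (4.1), and it gives $P_w\in\mathscr P_M$ for all $w$. The last assertion follows from Theorem 4.2. □
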